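# Subdeterminants in the Weighted Rectangles Partitioning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matrix of the two-dimensional weighted rectangles partitioning problem (WRP) is known to be balanced exactly when the problem field avoids three pixel constellations. Let $\kappa$ be the number of occurrences of these constellations, where circles are counted by the holes of the field. It is shown that the largest absolute subdeterminant $\Delta$ of the matrix satisfies $2^{\kappa/48}\le\Delta\le 4^{\kappa}$, and that the upper bound is attained for every value of $\kappa$. In particular, every balanced instance is totally unimodular. Moreover, $\kappa$ approximates within a factor of 48 the number of pixels that must be deactivated to reach a balanced field, and WRP can be solved in time polynomial in the input size and $\Delta$.

*Keywords:* partition problem, integer programming, balanced matrix, subdeterminant

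*2020 MSC:* 90C10, 05B50, 05C50, 05C65

## 1. Introduction

In the weighted rectangles partitioning problem (WRP), the active pixels of a grid have to be divided into rectangles of maximum total weight. Deuker and Friedrich [4] derived the problem from the rules of a slot machine game. Their main result [4, Theorem 8] says that the problem matrix is unbalanced exactly when the field contains one of three constellations: an active $2\times3$ or $3\times2$ rectangle, two active $2\times2$ rectangles that meet in a single pixel, or an active circle around an inactive pixel.

This criterion does not distinguish a field with one constellation from a field with thousands. We replace it by an estimate that applies to every two-dimensional field. If $\kappa$ counts the constellations, with one circle for each hole, and $\Delta$ is the largest absolute subdeterminant of the problem matrix, then
$$2^{\kappa/48}\ \le\ \Delta\ \le\ 4^{\kappa}.$$
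Neither bound depends on the size of the field, and the upper bound is best possible for each $\kappa$. For $\kappa=0$, the conclusion of [4] improves from balancedness to total unimodularity.

### 1.1. Problem Definition

A *problem field* is a $p\times q$ array of pixels with a nonempty set $B$ of *active* pixels. We put $n=|B|$. Pixels are lattice points $(i,j)$, where $i$ increases downwards and $j$ to the right. The *reading order* is the lexicographic order of these pairs. A *rectangle* is a product of two nonempty intervals of integers, and $R$ is the set of rectangles contained in $B$.

**Definition 1.** Given a problem field and rational weights $w_r$ for $r\in R$, WRP asks for a partition of $B$ into members of $R$ whose total weight is maximum.

### 1.2. Related Research

The closest work is [4], which supplies the problem and the three constellations and builds on the balanced matrices of Berge [2]. Our proofs do not use the characterization in [4]. Berge, Chen, Chvátal and Seow [3] survey the related hypergraph formed by only the maximal rectangles of a polyomino.

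The model for our result is a theorem of Grossman, Kulkarni and Schochetman [8]. The largest absolute subdeterminant of the incidence matrix of a graph is $2^k$, where $k$ is the maximum number of vertex-disjoint odd cycles. Our lower bound uses their observation that disjoint odd cycles multiply determinants. The upper bound needs other arguments, since both the rows and the columns of a WRP matrix can contain many ones.

Subdeterminants are of interest because integer programs with bounded subdeterminants are conjectured to be solvable in polynomial time. This is known for $\Delta\le2$ [1] and for matrices with two nonzero entries per row or per column [6]; see [5, 9] for more recent work. Section 4 treats packing and partitioning programs with WRP matrices.

Incidence matrices of points and rectangles are also studied in discrepancy theory, e.g., in [11]. Writing a rectangle as a signed sum of anchored rectangles is a standard device there, and we use it in Lemma 8.

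### 1.3. Structure of this Work

Section 2 introduces the problem matrix and the parameter $\kappa$, and leads to the main result, Theorem 11. Section 3 relates $\kappa$ to packing and covering in the hypergraph of a field. Section 4 derives algorithms, and Section 5 lists open questions.

## 2. Subdeterminants of WRP

### 2.1. IP Formulation

Let $a_r\in\{0,1\}^B$ be the incidence vector of $r\in R$, and let $A$ be the matrix with these columns. Then WRP is the integer program
$$\max\{\,w^\top x : Ax=\mathbf 1,\ x\in\{0,1\}^R\,\}. \tag{1}$$
We write $\Delta(A)$ for the largest absolute value of the determinant of a square submatrix of $A$.

A *strong odd cycle* consists of distinct pixels $v_1,\dots,v_k$ and rectangles $r_1,\dots,r_k\in R$, with $k\ge3$ odd, such that $r_i\cap\{v_1,\dots,v_k\}=\{v_i,v_{i+1}\}$, where $v_{k+1}=v_1$. Its submatrix has determinant $\pm2$. A set $D\subseteq B$ is *unbalanced* if it contains all rectangles of some strong odd cycle. The matrix $A$ is balanced exactly when there is no strong odd cycle.

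We use three standard facts, see [12, Chapter 19].

- A matrix is totally unimodular if and only if every set of its rows can be signed so that the signed sum has entries in $\{0,\pm1\}$ (Ghouila-Houri [7]).
- An *interval matrix*, i.e., a $\{0,1\}$-matrix whose ones are consecutive in each column, is totally unimodular.
- A polyhedron with a totally unimodular matrix and an integral right-hand side has integral vertices.

For a graph $G$, the *cycle rank* $\beta(G)$ is the number of edges minus the number of vertices plus the number of components. It is the dimension of the space of circulations of any orientation of $G$. For a plane graph, it is also the number of bounded faces.

### 2.2. Counting Constellations

From now on, $G$ is the plane graph on $B$ in which horizontally or vertically adjacent pixels are joined. A *square* is an active $2\times2$ rectangle.

**Definition 2.** A *hole* is a bounded face of $G$ that contains an inactive pixel. The *overlap graph* $J$ has the squares as vertices, two of them being adjacent if they share a pixel. If there are $h$ holes and $J$ has $e$ edges, the *defect* of the field is
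$$\kappa=h+e.$$

Two overlapping squares either form a $2\times3$ or $3\times2$ rectangle or share exactly one pixel. Moreover, $h>0$ exactly when a cycle of $G$ encloses an inactive pixel. Thus [4, Theorem 8] states that $A$ is balanced if and only if $\kappa=0$.

Let $s$ be the number of squares and $c$ the number of components of $J$. The bounded faces of $G$ that are not holes correspond to the squares, so
$$\beta(G)=h+s. \tag{2}$$
The *right* and *lower neighbors* of a square are its translates by one pixel in these directions, provided they are active. Let $u$ be the number of squares that have both neighbors, and let $z$ be the number of active $3\times3$ rectangles.

**Lemma 3.** *We have $2(s-c)+u+5z\le 2e$.*

*Proof.* We delete three kinds of edges from $J$. For every square with both neighbors, delete the edge between these two neighbors. For every active $3\times3$ rectangle, delete the edges from its top-left square to its bottom-right square and to its top-right square. These $u+2z$ edges are distinct.

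No vertical edge is deleted. The ends of a deleted horizontal edge are joined in $J$ by two vertical edges and a horizontal edge one row lower. By induction from the bottom, they remain connected. The ends of a deleted diagonal edge are joined in $J$ by a horizontal and a vertical edge, so they also remain connected.

The remaining graph therefore has $c$ components, which gives $e\ge s-c+u+2z$. The top-left square of an active $3\times3$ rectangle has both neighbors, so $u\ge z$. Hence $2e\ge 2(s-c)+2u+4z\ge 2(s-c)+u+5z$. □

### 2.3. Basic Rectangles

We first bound the subdeterminants of a part of $A$. Squares are ordered by the reading order of their top-left pixels.

**Definition 4.** A *bar* is an active rectangle of height one or width one. A *root* is the last square of a component of $J$. Bars and roots are called *basic*, and $A_0$ is the submatrix of $A$ formed by their columns.

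The $c$ roots are pairwise disjoint. A root has neither a right nor a lower neighbor.

**Lemma 5.** *One can construct in polynomial time a totally unimodular $\{0,1\}$-matrix $A'$ whose columns are indexed by the basic rectangles and which has the following properties.*

1. *It has one original row for each active pixel and $m\le 2h+s-c$ further rows, called copies, each of which belongs to an active pixel.*
2. *The sum of the original row and the copies of a pixel $v$ is row $v$ of $A_0$.*

*Consequently, $\Delta(A_0)\le 2^{2h+s-c}$.*

*Proof.* A *line* is a maximal horizontal or a maximal vertical run of active pixels. Horizontal and vertical lines are regarded as different objects, so every active pixel lies on exactly two lines.

*Step 1: Two auxiliary graphs.* Let $L$ be the bipartite graph on the lines that has an edge for each active pixel, joining its two lines. It has $n$ edges, $2n-|E(G)|$ vertices, and as many components as $G$. By (2), $\beta(L)=h+s$.

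A *hub* is a root or an active pixel that lies in no root. Let $M$ be the bipartite graph in which each hub is joined to the lines that meet it. We obtain $M$ from $L$ by subdividing the edges outside the roots and replacing the 4-cycle of each root by a star with a new center. Hence $\beta(M)=h+s-c$.

Let $L_0\subseteq L$ consist of all lines and the edges given by pixels of roots. Let $M_0\subseteq M$ be induced by the lines and the roots, and put $\rho=\beta(M_0)$. As before, $\beta(L_0)=\rho+c$.

*Step 2: We show $\rho\le h$.* Let $W$ be the space of real functions on $B$ that sum to zero on every line. Let $W_0\subseteq W$ consist of the functions that vanish outside the roots. Orienting all edges from horizontal to vertical lines identifies these spaces with the circulations of $L$ and $L_0$. Their dimensions are therefore $h+s$ and $\rho+c$.

Each square $Q$ gives a function $f_Q\in W$ that has values $\pm1$ in a checkerboard pattern on $Q$ and vanishes elsewhere. Consider a nontrivial linear combination $f$ of the functions $f_Q$ of the $s-c$ squares that are not roots. Let $Q$ be the first square with a nonzero coefficient, and let $v$ be its top-left pixel. Every other square containing $v$ precedes $Q$, so $f(v)\ne0$. Every such square also lies in the same component of $J$ as $Q$, so it is not a root. Thus $v$ lies in no root, and $f\notin W_0$.

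These $s-c$ functions are therefore independent modulo $W_0$. It follows that $(\rho+c)+(s-c)\le h+s$, i.e., $\rho\le h$.

*Step 3: The matrix.* Extend a maximal spanning forest of $M_0$ to a maximal spanning forest $F$ of $M$. It omits $\rho$ edges at roots and $h+s-c-\rho$ edges at the other hubs. For every omitted edge between a hub $K$ and a line $\ell$, create a copy $(v,\ell)$ of each pixel $v\in K\cap\ell$. This gives two copies if $K$ is a root and one otherwise, so
$$m=h+s-c+\rho\le 2h+s-c.$$

We associate rows with the vertices of $M$. A hub uses the original rows of its pixels. For each of its pixels $v$, a line $\ell$ uses the copy $(v,\ell)$ if it exists, and the original row otherwise.

Assign every bar to a line that contains it, choosing the horizontal line for a $1\times1$ bar. In $A'$, the column of a bar has ones in the rows that its line uses for the pixels of the bar. The column of a root has ones in its four original rows. Properties 1 and 2 hold by construction.

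*Step 4: Total unimodularity.* Let $S$ be a set of rows of $A'$. Every vertex of $M$ first signs the rows of $S$ that it uses.

- A line signs them alternately in their order along the line.
- A hub consisting of one pixel signs its row arbitrarily.
- A root uses a checkerboard pattern, unless its rows in $S$ are exactly two diagonally opposite pixels. In that case it gives them opposite signs.

In the signing of its line, each bar has sum in $\{0,\pm1\}$. The same holds for each root in its own signing.

The two ends of an edge of $F$ share at most two rows. If they share two rows of $S$, these belong to adjacent pixels and have opposite signs at both ends. Hence the two signings agree on the shared rows, possibly after one of them is negated. Since $F$ is a forest, we can negate signings so that they agree along all its edges.

A copy is used by only one line. An original row is used by exactly one hub, and every line that uses it is adjacent to this hub in $F$. The local signings therefore define one signing of $S$, and the criterion of Ghouila-Houri applies.

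*Step 5: The determinant bound.* Let $k_v$ be the number of copies of $v$. By linearity in the rows, every subdeterminant of $A_0$ is a signed sum of at most $\prod_v(1+k_v)\le2^m$ subdeterminants of $A'$. □

### 2.4. Arbitrary Rectangles

A list of active rectangles is *reduced* if their incidence vectors are linearly independent, and any two members with the same top-left pixel differ both in height and in width.

**Lemma 6.** *There is a reduced list $r_1,\dots,r_n$ with $|\det(a_{r_1},\dots,a_{r_n})|=\Delta(A)$.*

*Proof.* The $1\times1$ rectangles provide all unit vectors. We can thus extend a submatrix attaining $\Delta(A)\ge1$ to an $n\times n$ submatrix attaining it. Among these, choose one of minimum total area. Suppose that two of its rectangles have the same top-left pixel and the same height or width. Then one contains the other, and their difference is a rectangle. Replacing the larger one by the difference preserves the determinant and reduces the area, a contradiction. □

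We say that a list $r_1,\dots,r_t$ has *cost at most $k$* if the exterior product $a_{r_1}\wedge\dots\wedge a_{r_t}$ is a signed sum of at most $k$ exterior products of columns of $A_0$. Such bounds multiply when lists are concatenated. The determinant of a list of $n$ rectangles of cost at most $k$ has absolute value at most $k\,\Delta(A_0)$.

An active rectangle is *narrow* if its shorter side has length two, and *large* if both sides have length at least three.

**Lemma 7.** *The narrow members of a reduced list together have cost at most $2^{s-c+u}$.*

*Proof.* Assign each narrow member to the square in its top-left corner. A square $Q$ receives at most one member of height two and at most one of width two. If it receives two different members, neither equals $Q$, so $Q$ has a right and a lower neighbor. A root can receive only itself. Hence at most $s-c+u$ narrow members are not roots. The incidence vector of each of them is a sum of two columns of bars. □

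Cutting all large rectangles into bars in the same way would be too expensive. Instead, we express them through a common supply of bars.

**Lemma 8.** *The large members of a reduced list together have cost at most $2^{5z}$.*

*Proof.* Consider the subgraph of $G$ induced by the $z$ centers of active $3\times3$ rectangles. The *interior* of a large rectangle is obtained by removing its boundary pixels. It consists of such centers and lies in one component of this subgraph.

Fix a component $Z$, and let $r_1,\dots,r_t$ be the large members whose interiors lie in $Z$. It suffices to show that they have cost at most $2^{5|Z|}$.

Suppose first that $Z$ meets at most two pixel columns. Then every $r_k$ has width three or four. As the list is reduced, each pixel of $Z$ is the top-left pixel of at most two interiors, so $t\le2|Z|$. Cutting each $r_k$ into vertical bars gives cost at most $4^t\le 2^{4|Z|}$.

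From now on, $Z$ meets at least three pixel columns. Let $Y\subseteq B$ be the union of the $3\times3$ rectangles centered in $Z$. It meets at least five pixel columns. Let $\alpha$ and $\gamma$ be the numbers of maximal horizontal and maximal vertical runs of $Z$.

*Step 1: We show*
$$t\le 4|Z|-2\alpha-2\gamma+1. \tag{3}$$
Build a graph $\Gamma$ with a top and a bottom vertex for each horizontal run of $Z$, and a left and a right vertex for each vertical run. Each pixel of $Z$ contributes four edges, directed from the two vertices of its horizontal run to the two vertices of its vertical run. Since $Z$ is connected, so is $\Gamma$. Thus $\beta(\Gamma)$ is the right-hand side of (3).

For the interior of $r_k$, put the value $+1$ on the top-left edge of its top-left pixel and on the bottom-right edge of its bottom-right pixel. Put $-1$ on the top-right edge of its top-right pixel and on the bottom-left edge of its bottom-left pixel. This is a circulation, because each side of the interior lies in a single run.

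Let $\Phi(i,j)$ be the incidence vector of $\{(i',j')\in B: i'\ge i,\ j'\ge j\}$. Map the top-left, top-right, bottom-left and bottom-right edges of $(i,j)\in Z$ to
$$\Phi(i-1,j-1),\quad \Phi(i-1,j+2),\quad \Phi(i+2,j-1),\quad \Phi(i+2,j+2),$$
respectively, and extend linearly. By inclusion and exclusion, the circulation of $r_k$ is mapped to $a_{r_k}$. The $t$ circulations are therefore linearly independent, which proves (3).

*Step 2: We show*
$$|Y|\le |Z|+2\alpha+2\gamma+4. \tag{4}$$
Let $T$ be the union of $Z$ and its translates by one pixel up and down. Then $|T|\le|Z|+2\gamma$.

Order the horizontal runs of $Z$ so that each run after the first has a pixel vertically adjacent to an earlier run. Build $T$ by adding these runs in order, each together with its two translates. The first step creates three horizontal runs. In each later step, at least two of the three added intervals intersect the set already built, so the number of horizontal runs grows by at most one.

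Hence $T$ has at most $\alpha+2$ horizontal runs. We obtain $Y$ by extending each of them by one pixel at both ends, and (4) follows.

*Step 3: The expansion.* For $v\in Y$, let $P(v)$ be the incidence vector of the longest horizontal bar in $Y$ whose right end is $v$. For every rectangle $r=[i_1,i_2]\times[j_1,j_2]\subseteq Y$, we have
$$a_r=\sum_{i_1\le i\le i_2}P(i,j_2)\;-\sum_{\substack{i_1\le i\le i_2\\ (i,j_1-1)\in Y}}P(i,j_1-1). \tag{5}$$
Let $Y_j$ be the part of $Y$ in pixel column $j$, ordered from top to bottom. Each of the two sums in (5) runs over consecutive elements of one set $Y_j$, or is empty.

Choosing one of the two sums for every $r_k$ expands $a_{r_1}\wedge\dots\wedge a_{r_t}$ into $2^t$ terms. Discard the terms containing an empty sum, and group the factors of each other term by $j$.

Suppose that $k_j$ factors belong to $Y_j\neq\emptyset$. Their coefficients with respect to the vectors $P(v)$, $v\in Y_j$, form an interval matrix. Their exterior product is a sum over the $k_j$-element subsets of $Y_j$, in which the coefficient of each product of vectors $P(v)$ is a minor of this matrix. It is thus a signed sum of at most $\binom{|Y_j|}{k_j}\le2^{|Y_j|-1}$ exterior products of bars.

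At least five of the sets $Y_j$ are nonempty, so the cost is at most $2^{t+|Y|-5}$. Adding (3) and (4) gives $t+|Y|-5\le5|Z|$. □

### 2.5. Unbalanced WRP Instances

Two constructions provide the lower bounds for Theorem 11. Let $\nu$ be the maximum number of pairwise disjoint unbalanced subsets of $B$.

**Lemma 9.** *We have $\nu\ge\kappa/48$ and $\Delta(A)\ge2^\nu$.*

*Proof.* Strong odd cycles in disjoint sets form a block diagonal submatrix, which gives the second inequality. For the first, we check that each constellation is unbalanced, as observed in [4], and then select disjoint constellations.

Suppose that a cycle of $G$ has three consecutive pixels that form a bar. Take all pixels of the cycle except the middle one of these three. As rectangles, take this bar and the two-pixel bars along the rest of the cycle. Since $G$ is bipartite, this is a strong odd cycle. In particular, an active $2\times3$ or $3\times2$ rectangle is unbalanced.

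Two squares sharing one pixel are, up to symmetry, $[0,1]^2$ and $[1,2]^2$. A strong odd cycle in their union is given by the pixels $(1,0),(1,2),(2,2),(2,1),(0,1)$ and the rectangles
$$\{1\}\times[0,2],\quad [1,2]\times\{2\},\quad \{2\}\times[1,2],\quad [0,2]\times\{1\},\quad [0,1]^2 .$$

Now consider a hole and an inactive pixel in it. The boundary of the hole contains a cycle enclosing this pixel. Among the cycles of $G$ that enclose it and use only boundary pixels of the hole, let $C$ be a shortest one. Its length exceeds four. It has no chord, since one of the two shorter cycles formed by a chord would also enclose the pixel.

The first pixel $(i,j)$ of $C$ in reading order has the neighbors $(i,j+1)$ and $(i+1,j)$ on $C$. The other neighbor of $(i,j+1)$ is not $(i+1,j+1)$, as this would give a chord or length four. It is therefore $(i,j+2)$. Thus three consecutive pixels of $C$ form a bar, and the boundary pixels of the hole form an unbalanced set.

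*Disjoint pairs of squares.* Assign each overlapping pair to its first common pixel. A pixel receives at most one horizontal, one vertical and two diagonal pairs, so at least $e/4$ pixels receive a pair. At least $e/36$ of them agree in both coordinates modulo three. The $3\times3$ windows centered at these pixels are disjoint and contain the assigned pairs. Hence $\nu\ge e/36$.

*Disjoint holes.* Join two holes if their boundaries share a pixel. To draw this graph, place a point in each hole and connect it within the hole to each boundary pixel, without crossings. At most four holes meet at a pixel. The edges between them can be routed along these curves without crossings, except for one diagonal when there are four. The exceptional diagonals by themselves can also be drawn without crossings.

The graph is thus a union of two planar graphs, so each of its nonempty subgraphs has a vertex of degree at most 11. A greedy choice gives at least $h/12$ holes with disjoint boundaries. Hence $\nu\ge h/12$, and $\kappa=h+e\le12\nu+36\nu$. □

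**Lemma 10.** *The field in Figure 1 has $\kappa=1$ and a subdeterminant of absolute value $4$.*

$$\begin{array}{|c|c|c|c|c|}\hline
b_0&b_1&b_2&b_3&b_4\\\hline
b_{15}&d_0&\cdot&d_4&b_5\\\hline
b_{14}&\cdot&\cdot&\cdot&b_6\\\hline
b_{13}&d_{12}&\cdot&d_8&b_7\\\hline
b_{12}&b_{11}&b_{10}&b_9&b_8\\\hline
\end{array}$$

*Figure 1: A field with 20 active pixels. Dots mark inactive pixels.*

*Proof.* There is one hole, and the four squares are disjoint, so $\kappa=1$. Select the following 20 rectangles:

- the nine three-pixel bars on the top, right and bottom sides;
- for $k=4,8,12$, the square containing $d_k$ and the rectangle $\{d_k\}$;
- the three vertical bars of lengths one, three and five centered at $b_{14}$;
- the bars $\{b_{15},d_0\}$ and $\{d_0,b_1\}$.

We compute the quotient of $\mathbb Z^B$ by their incidence vectors, naming each generator after its pixel. The first two groups give $d_4=d_8=d_{12}=0$ and
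$$b_{k-1}+b_k+b_{k+1}=0\qquad(1\le k\le12).$$
These relations express $b_2,\dots,b_{13}$ through $b_0$ and $b_1$ with period three, so $b_{12}=b_0$ and $b_{13}=b_1$. The third group then gives $b_{14}=0$, $b_{15}=-b_1$ and $2b_0=0$. The last gives $d_0=b_1$ and $2b_1=0$.

All relations have been used, so the quotient is $(\mathbb Z/2\mathbb Z)^2$. Its order is the absolute value of the determinant. □

**Theorem 11.** *The matrix $A$ of every two-dimensional WRP problem field with defect $\kappa$ satisfies*
$$2^{\kappa/48}\ \le\ \Delta(A)\ \le\ 4^{\kappa}.$$
*For every integer $k\ge0$, there is a field with $\kappa=k$ and $\Delta(A)=4^k$.*

*Proof.* The lower bound follows from Lemma 9. For the upper bound, take the reduced list of Lemma 6. Each member is a bar, narrow or large, and the bars together have cost at most one. Lemmas 5, 7 and 8, followed by Lemma 3, give
$$\Delta(A)\le 2^{2h+s-c}\cdot2^{s-c+u}\cdot2^{5z}\le2^{2h+2e}=4^\kappa .$$

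For $k\ge1$, place $k$ copies of Figure 1 side by side, separated by inactive pixel columns. This field has defect $k$ and a block diagonal matrix, so it has a subdeterminant $\pm4^k$ by Lemma 10. For $k=0$, take a single active pixel. □

The characterization of Deuker and Friedrich is recovered with a stronger conclusion.

**Corollary 12.** *For a two-dimensional problem field, the following are equivalent:*

1. *the field contains none of the three constellations;*
2. *$A$ is totally unimodular;*
3. *$A$ is balanced.*

*Proof.* If $\kappa=0$, then $\Delta(A)=1$ by Theorem 11. A totally unimodular matrix has no strong odd cycle. If $A$ is balanced, then $\nu=0$, and Lemma 9 gives $\kappa=0$. □

The defect can be computed in time $\mathcal O(pq)$, which is also the running time of the balancedness test in [4]. A scan of the field yields $s$ and $e$, a graph search yields $\beta(G)$, and (2) yields $h$.

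## 3. Packing and Covering in WRP-induced Hypergraphs

The hypergraph of a field has vertex set $B$ and edge set $R$. Deactivating a pixel deletes a vertex together with all edges containing it. Let $\tau$ be the minimum number of such deletions needed to make the hypergraph balanced.

**Theorem 13.** *Every two-dimensional problem field satisfies $\kappa/48\le\nu\le\tau\le\kappa$.*

*Proof.* The first inequality is in Lemma 9. The second holds because every unbalanced set must lose a pixel.

For the third, put $\mu=\beta(G)-c=h+s-c$. Then $0\le\mu\le\kappa$, and $\mu=0$ exactly when $\kappa=0$. By Corollary 12, it suffices to find, whenever $\kappa>0$, a pixel whose deactivation lowers $\mu$.

Deactivating a pixel $v$ that is incident with $f$ different faces merges these faces and lowers $\beta(G)$ by $f-1$. All squares containing $v$ lie in one component of $J$. Hence $c$ falls by at most one, and it is unchanged if $v$ lies in no square. So $\mu$ falls if $f\ge3$, or if $f\ge2$ and $v$ lies in no square.

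If $e>0$, a common pixel of two squares is incident with at least three faces. Otherwise $h>0$, so $G$ has a cycle of length greater than four. The squares are pairwise disjoint, so some edge of this cycle lies in no square. The faces on the two sides of this edge are different, and neither is a square. An end $v$ of the edge therefore has $f\ge2$, and $f\ge3$ if $v$ lies in a square. □

In particular, $\tau\le48\nu$. By Theorems 11 and 13, the four quantities $\kappa$, $\nu$, $\tau$ and $\log_2\Delta(A)$ agree up to absolute constant factors.

## 4. Computational Consequences

The matrix $A'$ of Lemma 5 extends the use of linear programming from balanced fields to fields of small defect.

**Corollary 14.** *The following hold for two-dimensional problem fields.*

1. *WRP can be solved in time $2^{8\kappa}$ times a polynomial in the input size. In particular, it can be solved in time polynomial in the input size and $\Delta(A)$.*
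2. *For every fixed bound on $\Delta(A)$, the program $\max\{w^\top x: Ax\le d,\ x\in\mathbb Z^R_{\ge0}\}$ can be solved in polynomial time for arbitrary integral $d$. The same holds with $Ax=d$.*

*Proof.* Let $X$ be the union of all overlapping pairs of squares, so $|X|\le7e$. A rectangle that is not basic is a union of squares, each of which overlaps another square. It therefore lies in $X$. It is determined by its top-left and bottom-right squares, so there are at most $(2e)^2$ such rectangles.

For the first claim, let $g(U)$ be the maximum weight of a partition of $U\subseteq X$ into rectangles that are not basic, or $-\infty$ if none exists. Starting from $g(\emptyset)=0$, compute all values by maximizing $w_r+g(U\setminus r)$ over such rectangles $r\subseteq U$.

For each $U$, choose for every pixel of $B\setminus U$ either its original row or one of its copies. There are at most $2^m$ choices. If $d'$ is the incidence vector of the chosen rows, solve the linear program
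$$\max\{\,w^\top x: A'x=d',\ x\ge0\,\}$$
over the basic rectangles. By Lemma 5, its vertices are integral and describe partitions of $B\setminus U$ into basic rectangles. Every such partition is feasible for some choice of rows.

Adding $g(U)$ and taking the best result solves (1). The number of linear programs is at most $2^{7e+m}\le2^{8\kappa}$, and Theorem 11 gives $2^{8\kappa}\le\Delta(A)^{384}$.

For the second claim, introduce for each copy a variable $y$ equal to the product of that row of $A'$ with the basic variables. The constraint of a pixel can then be written using its original row, the variables of its copies, and the variables of the rectangles that are not basic.

Require integrality only for the last two kinds of variables. There are at most $m+4e^2$ of them, and this number is bounded by Theorem 11. A mixed-integer program with a bounded number of integer variables is solvable in polynomial time [10]. Fix these variables at optimal values. The remaining linear program has the totally unimodular matrix $A'$ and an integral right-hand side, so an optimal vertex is an integral solution of the same value. □

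Corollary 12 also bears on the experiment in [4, Table 1], where the balancedness test accepts more instances than the total unimodularity test. For the matrix $A$, such a gap cannot come from a difference between the two properties. We have not examined the instances or the implementations.

## 5. Conclusion and Future Work

The constellations that decide balancedness also measure how far a two-dimensional field is from being balanced. Their number gives a sharp upper bound on the subdeterminants, an exponential lower bound, and a parameter for an exact algorithm.

We have not optimized the constant $1/48$ in Theorem 11, but it cannot exceed $1/4$. Indeed, a fully active $k\times k$ field has $\kappa=4k^2-\mathcal O(k)$. Its horizontal bars starting at the left border form a basis of $\mathbb Z^B$. Taking $Y=B$ in (5) writes every column of $A$ in this basis as a difference of two interval vectors, so $\Delta(A)\le2^{k^2}$. The best constant remains to be determined.

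Two further questions concern the role of planarity. It may allow a running time in Corollary 14 that is subexponential in $\kappa$. It is also used in our count of holes, so an analogue of Theorem 11 in three or more dimensions would first require a suitable notion of defect.
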